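# Exact Penalty Thresholds for Counting Canonical Coordinates Under Interference Without Moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This study determines how large the penalty of an order selection criterion for canonical correlation analysis (CCA) must be when the local interference in each channel need not have any moments. For Gaussian data, Seghouane and Shokouhi obtain strong consistency with any penalty weight $c_n=o(n)$ that grows faster than $\log\log n$. We consider i.i.d. real snapshots from two arrays of fixed size, with Gaussian sources and noise, full-rank mixing, and interference that is independent across the arrays. Covariances are centered, and $c_n=o(n)$ is nondecreasing. If the interferers are independent and share a law, the criterion is strongly consistent for every such law if and only if $\sum_n 1/(nc_n\log n)<\infty$. For unrestricted interference laws we give a second necessary and sufficient test. Its boundary is $\log n\,\log\log\log n$ times an unbounded function of $\log^* n$. The counterexamples need one interferer per array, with a symmetric law in the domain of attraction of the normal distribution. Both tests follow from exact distribution-free almost sure rates for sample correlations between independent variables.

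**INDEX TERMS** Canonical correlation analysis, model selection, strong consistency, heavy tails, law of the iterated logarithm.

## I. INTRODUCTION

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors by a decreasing list of correlations [1]. When the vectors come from two separated sensor arrays, the number of non-zero correlations is the number of sources that reach both. An interferer that reaches only one array should not be counted.

The count is usually estimated with an information criterion [2], [3]. Seghouane and Shokouhi [4] proposed one whose goodness-of-fit term is the sum of the smallest squared sample canonical correlations. For Gaussian data they derive strong consistency when the penalty weight satisfies $c_n/n\to0$ and $c_n/\log\log n\to\infty$, and their simulations show robustness to local interference. The second condition comes from the law of the iterated logarithm (LIL), as in [5]–[8].

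We ask how far this guarantee extends when the interference is impulsive. Sample canonical correlations are self-normalized, so one might expect moments to be unnecessary. Indeed, self-normalized sums of centered variables obey the LIL throughout the domain of attraction of the normal law [11]; see [12] for an integral test. We show that the sample correlation does not, and we find what replaces the LIL.

Several lines of work are close to this question. Almost sure bounds for least squares [13] and self-normalized martingales [14] allow very general weights, but impose moment or symmetry conditions on the other factor. Strong laws for weighted averages [15] require integrability. Sample correlations under infinite variance have been studied in distribution for regularly varying tails [16]. Recent results on order selection address large dimensions with Gaussian or elliptical data [9], [10]. To our knowledge, the published literature contains no exact almost sure rate that is free of moment assumptions on both channels.

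Our contribution is a pair of such rates, each a necessary and sufficient test on a nondecreasing sequence. Let $\hat\rho_n$ be the sample correlation of two independent i.i.d. real sequences. If the sequences have the same law, then for every $\epsilon>0$
$$n\hat\rho_n^2=o\big(\log\log n\,(\log\log\log n)^{1+\epsilon}\big)\quad\text{a.s.}$$
If the laws may differ, and also for the largest canonical correlation in any fixed dimensions,
$$n\hat\rho_n^2=o\big(\log n\,\log\log\log n\,(\log^*n)^{1+\epsilon}\big)\quad\text{a.s.},$$
where $\log^*$ is the inverse of the tower function. Both statements fail at $\epsilon=0$, even with $O$ in place of $o$.

Section II fixes notation. Section III states the rates, Section IV applies them to source counting, and Section V concludes. The proofs are in the appendices.

## II. BACKGROUND

### A. SAMPLE CANONICAL CORRELATIONS

Let $(x_i,y_i)$, $i\ge1$, be i.i.d. copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, with $p\ge q$ fixed. Let $\hat k_1\ge\dots\ge\hat k_q$ be the canonical correlations of the centered sample covariance matrix of the first $n$ pairs. The zero-mean model of [4] needs no centering, but a general interferer does.

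We write $\hat\rho_n(x,y)$ for the largest sample canonical correlation:
$$\hat\rho_n(x,y)=\max\sum_{i\le n}f(x_i)g(y_i).\tag{1}$$
The maximum is over affine functions $f,g$ whose $n$ sample values have sum zero and sum of squares at most one. This definition also covers singular samples. For scalars put $S_n(X,Y)=\sum_{i\le n}(X_i-\bar X_n)(Y_i-\bar Y_n)$, $Q_n=S_n(X,X)$ and $Q_n'=S_n(Y,Y)$. Then $\hat\rho_n^2=S_n(X,Y)^2/(Q_nQ_n')$, with $0/0=0$.

Throughout, a prime marks the second channel, $\log t$ means $\ln\max(t,e)$, and $C$ is a constant that may change from line to line.

### B. ORDER SELECTION

A *penalty* is a nondecreasing sequence $c_n\ge1$. The estimator $\hat r_n$ of [4] minimizes
$$IC(m)=n\sum_{i=m+1}^q\hat k_i^2-c_n(p-m)(q-m),\qquad 0\le m\le q.\tag{2}$$
Replacing $\hat k_i^2$ by $-\ln(1-\hat k_i^2)$ gives the *likelihood version*, which includes the Bayesian information criterion (BIC). An estimator is *strongly consistent* if, almost surely, it equals the true order for all large $n$.

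## III. EXACT ALMOST SURE RATES

In this section $x$ and $y$ are independent and have arbitrary laws. We begin by measuring how exceptional a new observation $x$ is relative to a reference sample $x_1,\dots,x_N$. Its *leverage* is
$$\ell_N(x)=\frac1{1+R_N(x)},\qquad R_N(x)=\min\Big\{\sum_{i\le N}f(x_i)^2: f\text{ affine},\ f(x)=1\Big\}.$$
Let $(x,y)$ be independent of the sample, and put $U_j=2^j\ell_{2^j}(x)$ and $U_j'=2^j\ell'_{2^j}(y)$.

*Proposition 1: For all integers $N,m\ge1$,*
$$E\big(N\,E[\ell_N(x)\mid x_1,\dots,x_N]\big)^m\le(m(p+1))^m.\tag{3}$$
*Moreover, for $j\ge J$ and $0<t\le2^J$,*
$$P(U_j>t)\le2P(U_J>t/3).\tag{4}$$

The proof is in Appendix A. The next result shows that a large spurious correlation is mainly caused by one snapshot whose two leverages have a large product.

*Proposition 2: There is $C=C(p,q)$ such that, for all $N\ge1$ and $\lambda\ge1$,*
$$P\Big(\max_{2N\le n\le4N}n\hat\rho_n^2>\lambda\Big)\le C\Big\{N\,P\big(N\ell_N(x)\ell_N'(y)>\lambda/C\big)+\lambda^{-4}+N^{-1/2}\Big\}.\tag{5}$$

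The proof is in Appendix B. Our counterexamples produce such snapshots infinitely often. Take $\pi_l>0$ with $\sum_{l\ge1}\pi_l\le1$, and $\delta_l\in(0,1/4]$ with
$$\delta_l\to0,\qquad \delta_{l+1}/\pi_{l+1}\ge4\delta_l/\pi_l.\tag{6}$$
Put $H_l=\prod_{i\le l}(1-\delta_i)^{-1}$ and $\alpha_l=(\delta_lH_l/\pi_l)^{1/2}$. The *ladder law* with these parameters gives mass $\pi_l/2$ to each of $\pm\alpha_l$, and the remaining mass to $0$.

If $z$ has this law, then $1+E[z^2;|z|\le\alpha_l]=H_l$. Since $\alpha_{l+1}\ge2\alpha_l$ and $H_{l+1}/H_l\to1$, the truncated second moment is slowly varying. Thus every ladder law lies in the domain of attraction of the normal law and has all absolute moments of order below two [21].

In the lower bounds we always take
$$X=z+w,\qquad Y=z'+w',\tag{7}$$
where $z,z'$ have ladder laws, $w,w'$ are standard Gaussian, and all four are independent.

*Proposition 3: Suppose that triples $(N,l,k)=(N_m,l_m,k_m)$, $m\ge1$, satisfy $N_{m+1}\ge2N_m$ and, with $\theta_m=N\pi_l\pi_k'$,*

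1. *$N\pi_l\ge1$ and $N\pi_k'\ge1$;*
2. *$\theta_m+N\sum_{i>l}\pi_i+N\sum_{i>k}\pi_i'\le1/4$;*
3. *$\sum_m\theta_m=\infty$ and $\delta_l\delta_k'/(\theta_mc_N)\to\infty$.*

*Then the pair (7) satisfies*
$$\limsup_{n\to\infty}n\hat\rho_n^2(X,Y)/c_n=\infty\quad\text{a.s.}\tag{8}$$

The proof is in Appendix C. We can now state the first test. Define
$$\mathcal S(c)=\sum_{n\ge1}\frac1{n\,c_n\log n}.$$

*Proposition 4 (common law): Let $c_n$ be a penalty.*

*(a) If $\mathcal S(c)<\infty$, then $n\hat\rho_n^2(X,Y)/c_n\to0$ a.s. for all independent real $X,Y$ with the same law.*

*(b) If $\mathcal S(c)=\infty$, then (8) holds for a pair (7) in which $z$ and $z'$ have the same ladder law.*

The proof is in Appendix D. A common law helps because new extreme values in one channel are soon matched in the other. They enlarge that channel's normalization and make its earlier outliers harmless. With different laws, one channel can keep producing new extremes while the other keeps a fixed outlier level.

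To quantify this, let $T_0=1$ and $T_{k+1}=2^{T_k}$, and set $\log^*n=k$ for $T_k\le n<T_{k+1}$. Define
$$\Lambda(t)=\sum_{n:\,c_n\le t}\frac1{n\,c_n\log(et/c_n)},\qquad \mathcal T(c)=\sum_{k\ge0}\ \sup_{T_k\le t<T_{k+1}}\Lambda(t).$$

*Proposition 5 (arbitrary laws): Let $c_n$ be a penalty.*

*(a) If $\mathcal T(c)<\infty$, then $n\hat\rho_n^2(x,y)/c_n\to0$ a.s. for all independent random vectors $x,y$ of fixed dimensions.*

*(b) If $\mathcal T(c)=\infty$, then (8) holds for some pair (7).*

The proof is in Appendix E. Near its boundary, the second test takes a simple form, derived in Appendix F.

*Corollary 1: Let $h\ge1$ be nondecreasing and $c_n=\log n\,\log\log\log n\;h(\log^*n)$. Then $\mathcal T(c)<\infty$ if and only if $\sum_k1/h(k)<\infty$.*

## IV. APPLICATION TO SOURCE COUNTING

### A. TWO ARRAYS WITH LOCAL INTERFERENCE

We use a real-valued form of the array model in [4], with the local signals written separately:
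$$x=A_xs+B_xz_x+w_x,\qquad y=A_ys+B_yz_y+w_y.\tag{9}$$
Here $s\sim\mathcal N(0,I_r)$ contains the common sources, $w_x,w_y$ are white Gaussian noises of positive variance, and $z_x,z_y$ contain the local interferers. These five vectors are independent. The matrices $(A_x,B_x)$ and $(A_y,B_y)$ have full column rank.

*Proposition 6: Fix $0\le r<q\le p$ and a penalty with $c_n/n\to0$.*

*(a) The estimator $\hat r_n$ is strongly consistent in every model (9) in which the entries of $(z_x,z_y)$ are i.i.d. if and only if $\mathcal S(c)<\infty$.*

*(b) It is strongly consistent in every model (9) if and only if $\mathcal T(c)<\infty$.*

*When the relevant series diverges, the corresponding class contains a model with one ladder interferer per array in which $\hat r_n>r$ infinitely often a.s. All these statements also hold for the likelihood version of (2).*

The proof is in Appendix G.

### B. COMPARISON OF PENALTIES

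If the interferers have finite variance, the Hartman–Wintner LIL applies to products of independent coordinates. The argument of Appendix G then shows that the condition of [4] remains sufficient. Table 1 shows what changes without that assumption.

**TABLE 1.** Penalties that are strongly consistent over the whole class for every $\epsilon>0$, but not for $\epsilon=0$.

| Interferers | Penalty $c_n$ |
|---|---|
| Independent, with a common law | $\log\log n\,(\log\log\log n)^{1+\epsilon}$ |
| Arbitrary laws | $\log n\,\log\log\log n\,(1+\log^*n)^{1+\epsilon}$ |

In particular, $c_n/\log\log n\to\infty$ is insufficient in both classes. BIC is strongly consistent throughout the first class, but no constant multiple of its penalty suffices for the second.

These failures occur at rare sample sizes. By (3), (5) and Markov's inequality, $n\hat\rho_n^2$ is bounded in probability under independence. Hence every penalty with $c_n\to\infty$ and $c_n/n\to0$ remains consistent in probability in (9), and our results do not conflict with the simulations in [4].

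## V. CONCLUSION

We characterized the nondecreasing sublinear penalties that make the criterion of [4] strongly consistent in model (9) without moment conditions on the interference. For independent interferers with a common law, the Gaussian requirement must be strengthened by slightly more than a factor $\log\log\log n$. For unrestricted laws, the penalty must grow faster than that of BIC. In both cases the worst behavior already occurs for symmetric laws attracted to the normal distribution.

## APPENDIX A
## PROOF OF PROPOSITION 1: LEVERAGE BOUNDS

*Proof:* Consider the orthogonal projector onto the space of vectors $(f(x_1),\dots,f(x_N),f(x))$ with $f$ affine. Its last diagonal entry is $\ell_N(x)$ and its trace is at most $p+1$. Exchangeability gives $E\ell_N(x)\le(p+1)/(N+1)$.

Take $m$ disjoint blocks of $\lfloor N/m\rfloor$ reference points. Deleting reference points can only increase leverage. Hence $E[\ell_N(x)\mid x_1,\dots,x_N]^m$ is at most the product of the $m$ corresponding conditional means for the blocks. These are independent, and each has mean at most $m(p+1)/N$. This proves (3).

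For (4), split $2^j$ reference points into blocks of size $2^J$, and let $R^{(b)}$ be the value of $R$ for block $b$. Then $R_{2^j}\ge\sum_bR^{(b)}$. If $U_j>t$, the average of the $R^{(b)}$ is below $2^J/t$. Since $t\le 2^J$, at least half of the blocks then satisfy $1+R^{(b)}<3\cdot2^J/t$. Each block does so with probability $P(U_J>t/3)$, and Markov's inequality gives (4). ∎

## APPENDIX B
## PROOF OF PROPOSITION 2: REDUCTION TO ONE SNAPSHOT

*Proof:* Let $t\ge1$ and $2N\le n\le4N$. For an admissible pair in (1), write $f_i=f(x_i)$ and $g_i=g(y_i)$. Let $O$ and $O^c$ be the odd and even indices up to $n$. Each set has between $N$ and $2N$ elements. With $S_I=\sum_If_ig_i-|I|^{-1}\sum_If_i\sum_Ig_i$, we have
$$\Big|\sum_{i\le n}f_ig_i\Big|\le|S_O|+|S_{O^c}|+\frac2NF_nF_n',\qquad F_n=\sup_f\Big|\sum_Of_i\Big|.\tag{10}$$

*The last term.* Given the unordered sample $\{x_1,\dots,x_n\}$, choose an orthonormal basis of the centered affine functions on it. Then $F_n^2$ is the sum of the squares of at most $p$ sums. Each is the sum of a sample drawn without replacement from $n$ numbers with sum zero and sum of squares one.

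Expectations of convex functions of such a sum do not decrease when sampling is with replacement [18, Thm. 4]. Each fourth moment is therefore at most $1+3$, and $EF_n^4\le4p^2$. Independence of the channels and a union bound give
$$P\Big(\max_n2F_nF_n'/\sqrt N>t\Big)\le C/N.\tag{11}$$

*The term $S_O$.* Use the pairs numbered $2,4,\dots,2N$ as the reference sample $\mathcal R$, and condition on it. Put $\kappa=1+NE[\ell_N(x)+\ell_N'(y)\mid\mathcal R]$. Renumber the odd pairs as $1,\dots,2N$, with leverages $\ell_i,\ell_i'$. The vector $a$ of values of $f$ on $\mathcal R$ satisfies $\|a\|\le1$.

If $R_N(x_i)\ge1$, the Riesz representation gives $\xi_i\in\mathbb R^N$, not depending on $f$, with $f_i=\langle a,\xi_i\rangle$ and $\|\xi_i\|^2=1/R_N(x_i)$. In this case set $\beta_i=0$. Otherwise set $\xi_i=0$ and $\beta_i=1$. In both cases $\|\xi_i\|+\beta_i\le\sqrt{2\ell_i}$.

Let $\xi_i^0=\xi_i-E\xi_i$ and $\sigma_i=\|\xi_i^0\|+\beta_i$. Then
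$$f_i-\langle a,E\xi_1\rangle=\langle a,\xi_i^0\rangle+\beta_if_i,\qquad |f_i|\le1,\tag{12}$$
and
$$\sigma_i\le\sqrt{2\ell_i}+\sqrt{2\kappa/N},\qquad E\sigma_i^2\le8\kappa/N,\qquad E\beta_i\le2\kappa/N.$$
Make the same definitions in the second channel and put $\zeta_i=\beta_i\sigma_i'+\beta_i'\sigma_i$. Then $\zeta_i\le2\sigma_i\sigma_i'$ and $E\zeta_i\le C(\kappa/N)^{3/2}$. The Euclidean vectors
$$Z_i=\sqrt N\,\big(\xi_i^0\otimes\xi_i'^{\,0},\ \zeta_i-E\zeta_i\big)$$
are i.i.d. and centered, and they satisfy
$$\sum_{i\le2N}E\|Z_i\|^2\le C\kappa^2,\qquad\|Z_i\|\le6\sqrt{N\ell_i\ell_i'}+C\kappa^{3/2}.$$

Set $W=\max_{m\le2N}\|\sum_{i\le m}Z_i\|$ and $G=\max_{m\le2N}\|\sum_{i\le m}\xi_i^0\|+\sum_{i\le2N}\beta_i$. Doob's inequality gives $EG\le C\kappa$, and $G,G'$ are independent. Since $S_O$ is unchanged by shifting $f$ and $g$, (12) yields
$$\sqrt N|S_O|\le2W+C\kappa^{3/2}+GG'/\sqrt N$$
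simultaneously for all $n,f,g$.

The Hoffmann-Jørgensen inequality [17, Prop. 6.7] states that
$$P(W>3u+t)\le P(W>u)^2+P(\max_i\|Z_i\|>t).$$
Apply it with $u=t$ and $u=4t$, and use $P(W>t)\le C\kappa^2/t^2$. This gives $P(W>13t)\le C\kappa^8t^{-8}+3P(\max_i\|Z_i\|>t)$. Consequently, when $t$ exceeds a large constant times $\kappa^{3/2}$,
$$P\Big(\sup_{n,f,g}\sqrt N|S_O|>28t\,\Big|\,\mathcal R\Big)\le\frac{C\kappa^{12}}{t^8}+\frac{C\kappa^2}{\sqrt N}+6N\,P\Big(N\ell_1\ell_1'>\frac{t^2}{144}\,\Big|\,\mathcal R\Big).$$
For smaller $t$ the bound is trivial after enlarging $C$.

Now average over $\mathcal R$, using (3). The same argument applies to $S_{O^c}$. Together with (10) and (11), this proves (5) on taking $t=\sqrt\lambda/114$. If that value is below one, (5) is trivial. ∎

## APPENDIX C
## PROOF OF PROPOSITION 3: SIMULTANEOUS IMPULSES

*Proof:* Fix a triple $(N,l,k)$. Call an index $i$ a *collision* if $|z_i|=\alpha_l$ and $|z_i'|=\alpha_k'$. For $N/2<i\le N$, let $F_i$ be the event that:

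- $i$ is the only collision up to $N$, and $|w_i|,|w_i'|\le1$;
- the other $N-1$ values of $X^2$ and of $Y^2$ sum to at most $8NH_l$ and $8NH_k'$, respectively.

By condition 2, with probability at least $3/4$ the other indices contain no collision and no atom above level $l$ or $k$, respectively. Since $E[X^2;|z|\le\alpha_l]\le H_l$, Markov's inequality shows that each bound on a sum costs at most a further $1/8$. As $P(|w|\le1)^2>0.4$, we get $P(F_i)\ge\pi_l\pi_k'/5$.

On $F_i$, condition 1 gives $X_i^2\le2\alpha_l^2+2\le4NH_l$. Hence $Q_N\le12NH_l$, and similarly $Q_N'\le12NH_k'$.

The event $F_i$ does not depend on the signs $\varepsilon,\varepsilon'$ of $z_i,z_i'$. Given everything else, $S_N(X,Y)$ has the form
$$b_0+b_1\varepsilon+b_2\varepsilon'+(1-1/N)\alpha_l\alpha_k'\varepsilon\varepsilon'.$$
For at least one of the four sign choices, its absolute value is at least $\alpha_l\alpha_k'/2$. For that choice
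$$N\hat\rho_N^2\ge\frac{\alpha_l^2\alpha_k'^2}{576NH_lH_k'}=\frac{\delta_l\delta_k'}{576\,\theta_m}.\tag{13}$$

Let $E_m$ be the event that (13) holds and $(N/2,N]$ contains a collision. The $F_i$ are disjoint, so $\theta_m/40\le P(E_m)\le\theta_m$. The windows $(N_m/2,N_m]$ are disjoint, so $P(E_m\cap E_{m'})\le\theta_m\theta_{m'}$ for $m\ne m'$. Since $\sum P(E_m)=\infty$, the Kochen–Stone lemma [19] gives
$$P(E_m\text{ i.o.})\ge\limsup_{M\to\infty}\frac{(\sum_{m\le M}P(E_m))^2}{\sum_{m,m'\le M}P(E_m\cap E_{m'})}>0.$$
By condition 3, the event in (8) has positive probability. It is invariant under finite permutations of the snapshots, so it has probability one by the Hewitt–Savage law. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4: THE TEST FOR A COMMON LAW

*Proof of (a):* We may assume that $X$ is nondegenerate with median zero. Fix $\epsilon>0$, and put $\lambda_j=\epsilon c_{2^j}$ and $N=2^j$. It suffices to show that, a.s. for all large $j$,
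$$\max_{2N\le n\le4N}n\hat\rho_n^2\le\lambda_j.\tag{14}$$

Divide the scales $j$ into blocks $[J_m,J_{m+1})$, where $J_{m+1}=\lfloor1.2J_m\rfloor$ and $J_1$ is large. By monotonicity, $\mathcal S(c)<\infty$ implies
$$\sum_m1/\lambda_{J_m}<\infty,\qquad\text{and hence}\qquad\lambda_j/\log j\to\infty.\tag{15}$$
For a scale in block $m$, write $J=J_m$, $L=\lceil2\log_2J\rceil$ and $v=\lceil0.8J\rceil$. Then $2j/3\le v\le j-L$.

*Step 1: Normalization.* For large integers $u$, define $\tau_u$ and $M_u$ by
$$E\min(1,X^2/\tau_u)=2^{-u},\qquad M_u=E\min(X^2,\tau_u)=2^{-u}\tau_u.$$
Both sequences are nondecreasing, and $P(X^2>\tau_u)\le2^{-u}$. Put $V_n^2=\sum_{i\le n}X_i^2$. The Chernoff bound for $\sum_{i\le N}\min(1,X_i^2/\tau_{j-l})$, whose mean is $2^l$, gives
$$P(V_N^2<NM_{j-l}/2)\le e^{-2^l/8},\qquad0\le l\le L.\tag{16}$$
If each closed half-line at zero contains a third of the sample, then $Q_n\ge n\bar X_n^2/3$. Therefore
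$$P(Q_n<V_n^2/4)\le2e^{-n/18}.\tag{17}$$
So a.s., for all large $j$ and $2N\le n\le4N$, both channels satisfy
$$Q_n\ge V_n^2/4\ge NM_{j-L}/8.\tag{18}$$

Call the scale $j$ *flat* if $M_{j+L}\le2M_{j-L}$, *steep* if $M_{j-L}\ge J^2M_v$, and *exceptional* if it is neither.

*Step 2: A convergent series.* Let $\bar u=u+L$ if $u$ is flat and $\bar u=u$ otherwise, so that $M_{\bar u}\le2M_u$. Define $\omega(t)=\min(t^{1/2},t^2)$ and
$$e_u(X)=\frac{\min(X^2,\tau_{\bar u})}{\tau_u},\qquad D_u=2^uE\,\omega\Big(\frac{2^ue_u(X)e_u(Y)}{\lambda_u}\Big).$$
Note that $\omega(Kt)\le K^2\omega(t)$ for $K\ge1$, and $\sum_{u\in\mathbb Z}2^u\omega(2^{-u}t)\le6t$. We claim that
$$\sum_uD_u<\infty.\tag{19}$$

Consider one block. Since $Ee_u(X)\le2^{1-u}$ and $\omega(t)\le t^{1/2}$, the Cauchy–Schwarz inequality shows that the event $\{X^2>\tau_J,\ Y^2>\tau_J\}$ contributes at most $2^{1+u/2-J}$ to $D_u$.

By symmetry, it remains to treat $\{Y^2\le\tau_J\}$. Group the $u$ in the block according to $a\le M_u<2a$, where $a\in\{M_J,2M_J,4M_J,\dots\}$. Let $u^*$ be the largest $\bar u$ in a group, so that $M_{u^*}\le4a$. Within the group,
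$$\sum_u2^u\omega\Big(\frac{2^ue_u(X)e_u(Y)}{\lambda_u}\Big)\le\sum_u2^u\omega\Big(2^{-u}\frac{\min(X^2,\tau_{u^*})Y^2}{a^2\lambda_J}\Big)\le\frac{6\min(X^2,\tau_{u^*})Y^2}{a^2\lambda_J}.$$
The expectation on $\{Y^2\le\tau_J\}$ is at most $24M_J/(a\lambda_J)$. Summing over $a$, the block contributes at most $96/\lambda_J+C2^{-0.4J}$ in total. Now (15) gives (19).

*Step 3: Flat scales.* We use the following Fuk–Nagaev inequality [20]. If $Z_i$ are independent centered real variables with total variance at most $\sigma^2$, then
$$P\Big(\max_n\Big|\sum_{i\le n}Z_i\Big|\ge2\sigma+t\Big)\le e^{-t^2/(3\sigma^2)}+Ct^{-4}\sum_iEZ_i^4.$$
Truncating at $t$ moves the means of the partial sums by at most $\sigma^2/t$. Hence, for $t\ge\sigma$,
$$P\Big(\max_n\Big|\sum_{i\le n}Z_i\Big|>4t\Big)\le e^{-t^2/(3\sigma^2)}+C\sum_iE\,\omega(Z_i^2/t^2).\tag{20}$$

Clip $X$ and $Y$ at $\pm\sqrt{\tau_{j+L}}$. Except with probability $8J^{-2}$, this changes none of the first $4N$ pairs. Let $X^0,Y^0$ be the clipped variables, centered and divided by $\sqrt{M_j}$. Their variances are at most two. On (18),
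$$\sqrt n\,\hat\rho_n\le CN^{-1/2}\Big|\sum_{i\le n}X_i^0Y_i^0\Big|+CN^{-3/2}\Big|\sum_{i\le n}X_i^0\Big|\Big|\sum_{i\le n}Y_i^0\Big|.$$
By Doob's inequality, the maximum of the last term has mean $O(N^{-1/2})$. For the first term use (20) with $Z_i=X_i^0Y_i^0/\sqrt N$, $\sigma=4$ and $t=\sqrt{\lambda_j}/C$.

The function $\omega(t^2)$ is within a factor four of the convex function equal to $t^4$ on $[-1,1]$ and to $4|t|-3$ elsewhere. By Jensen's inequality in each factor, centering increases the last term of (20) by at most a constant factor. That term is therefore at most $CD_j$.

Thus the probability that (18) holds and (14) fails is at most $C(J^{-2}+N^{-1/2}+e^{-\lambda_j/C}+D_j)$. This is summable by (15) and (19).

*Step 4: Steep scales.* Write $X=\check X+\tilde X$, where $\check X$ is $X$ clipped at $\pm\sqrt{\tau_v}$, and do the same for $Y$. Then
$$S_n(X,Y)=S_n(X,\check Y)+S_n(\check X,\tilde Y)+S_n(\tilde X,\tilde Y).$$
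With $\eta_i=\check Y_i-E\check Y$, the first term equals $\sum_{i\le n}X_i\eta_i-\bar X_n\sum_{i\le n}\eta_i$. Given the $X_i$, with $V_{2N}>0$, the Hájek–Rényi inequality yields
$$P\Big(\max_{2N\le n\le4N}\frac{|\sum_{i\le n}X_i\eta_i|}{V_n}>t\Big)\le\frac{M_v}{t^2}\Big(1+\sum_{2N<i\le4N}\frac{X_i^2}{V_i^2}\Big).$$
Since $E[X_i^2/V_i^2]\le1/i$, the right side has mean at most $2M_v/t^2$. Kolmogorov's inequality and $|\bar X_n|\le V_n/\sqrt{2N}$ give the same bound for $\bar X_n\sum_{i\le n}\eta_i/V_n$.

Take $t^2=M_{j-L}$. On (18), except with probability $4J^{-2}$, we obtain $|S_n(X,\check Y)|\le CV_nV_n'/\sqrt N$ for all these $n$. The same bound holds for $S_n(\check X,\tilde Y)$, because $|\tilde Y|\le|Y|$.

Finally, $P(\tilde X\ne0)\le N^{-2/3}$. Except with probability $CN^{-1/6}$, the sequences $\tilde X_i$ and $\tilde Y_i$, $i\le4N$, have disjoint supports of size at most $\sqrt N$. Then $|S_n(\tilde X,\tilde Y)|\le V_nV_n'/\sqrt N$ by Cauchy–Schwarz.

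All these failure probabilities are summable. So a.s. $n\hat\rho_n^2\le C\le\lambda_j$ on all large steep scales.

*Step 5: Exceptional scales.* If $j<j'$ are exceptional scales in one block and are congruent modulo $2L$, then
$$2M_v\le2M_{j-L}<M_{j'-L}<J^2M_v.$$
Hence block $m$ contains at most $2L(1+2\log_2J)=O(m^2)$ exceptional scales. Apply Proposition 2 to them. The terms $\lambda_j^{-4}$ sum to at most $C\sum_m m^{-2}$ by (15), so only the first term of (5) needs attention.

For scalars, $1/R_N(X)=1/N+(X-\bar X_N)^2/Q_N$. When $Q_N\ge V_N^2/4>0$, this gives $\ell_N(X)\le9/N+8\min(1,X^2/V_N^2)$.

Let $l^*$ be the least $l\in\{0,\dots,L\}$ for which both $V_N^2$ and $V_N'^2$ are at least $NM_{j-l}/2$. By (16), $P(l^*=l)\le2e^{-2^l/16}$. The probability that $l^*$ does not exist, or that the event in (17) occurs at $n=N$ in either channel, is at most $2e^{-J^2/8}+4e^{-N/18}$. This remains summable after multiplication by $N$. Outside these events,
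$$N\ell_N(X)\ell_N'(Y)\le C+CN\,e_{j-l^*}(X)\,e_{j-l^*}(Y).$$
Since $l^*$ is independent of $(X,Y)$ and $\lambda_j\to\infty$, the remaining contribution to (5) is, for large $j$, at most
$$C\sum_{l=0}^Le^{-2^l/16}\,8^l\,D_{j-l}.$$
This is summable in $j$ by (19). The Borel–Cantelli lemma completes the proof of (14). ∎

*Proof of (b):* Put $N_l=2^{4^l}$. The sum of $1/(n\log n)$ over $[N_l,N_{l+1})$ is bounded, so $\sum_l1/c_{N_l}=\infty$. Retain only the large $l$ with $c_{N_l}\le l^2$; the series still diverges.

Choose $\delta_l\to0$ with $1/l\le\delta_l\le1/4$ and $\sum_l\delta_l^3/c_{N_l}=\infty$, and set
$$\pi_l=\big(\delta_l^3/(N_lc_{N_l})\big)^{1/2}.$$
Then $N_l^{1/2}\le\delta_l/\pi_l\le(l^3N_l)^{1/2}$, so (6) holds. Use this ladder in both channels, with the triples $(N_l,l,l)$. We have
$$N_l\pi_l\ge(N_l/l^5)^{1/2}\ge1,\qquad\sum_{i>l}\pi_i\le2N_l^{-2},\qquad\theta_l=\delta_l^3/c_{N_l}.$$
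All conditions of Proposition 3 follow. ∎

## APPENDIX E
## PROOF OF PROPOSITION 5: THE TEST FOR ARBITRARY LAWS

The function $c\mapsto c\log(et/c)$ increases on $(0,t]$. This has two consequences. First,
$$\Lambda(c_n)\ge\log n/c_n.\tag{21}$$
Second, if $c_n\ge\log n$ for all $n$, then
$$\text{the terms }n\le t^2+1\text{ contribute }O(\log\log t/\log t)\text{ to }\Lambda(t).\tag{22}$$

*Proof of (a):* Finiteness of $\mathcal T(c)$ implies $c_n\to\infty$ and, by (21), $c_n/\log n\to\infty$. Put $\gamma_j=\lceil\log_2c_{2^{j+1}}\rceil$, so that $j\le2^{\gamma_j}$ for large $j$. By Proposition 2 and the Borel–Cantelli lemma, it suffices to prove
$$\sum_j2^jP\big(U_jU_j'>2^{j+\gamma_j-h}\big)<\infty\tag{23}$$
for each fixed integer $h\ge0$. Constants may now depend on $h$, and we ignore finitely many $j$.

The variables $U_j,U_j'$ are independent and have bounded means. Hence the $j$th term is at most $C2^{-\gamma_j}$, and we may discard all $j<2^{\gamma_j/2}$. The event $\min(U_j,U_j')>2^{2j/3}$ contributes at most $C2^{-j/3}$. By symmetry we may therefore assume $U_j'\le2^{2j/3}$.

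Let $I_\gamma$ be the set of remaining $j$ with $\gamma_j=\gamma$. It is an interval contained in $[2^{\gamma/2},2^\gamma]$. Define
$$a_j(u)=2^uP(U_j>2^u),\qquad b_j(v)=2^vP(U_j'>2^{v-h}).$$
On the event in (23), if $2^{v-h}<U_j'\le2^{v-h+1}$, then $U_j>2^{j-d}$ with $d=v-\gamma+1$. This forces $d\ge1$. It is thus enough to bound
$$\sum_\gamma2^{-\gamma}\sum_{j\in I_\gamma}\ \sum_{\gamma\le v\le3j/4}a_j(j-d)\,b_j(v).\tag{24}$$

By (3) and (4), uniformly in $J$,
$$\sum_{u\le J}\sup_{j\ge J}a_j(u)\le C,\qquad\sum_{v\le J}\sup_{j\ge J}b_j(v)\le C.\tag{25}$$
Cutting an interval $I$ into pieces of length at most $d$ and applying the first bound to each piece gives
$$\sum_{j\in I}a_j(j-d)\le C(1+|I|/d).\tag{26}$$

*Terms with $d>\gamma^2$.* Cover $I_\gamma$ by $O(\gamma)$ intervals $[J,4J/3]$, with $J\le2^\gamma$ growing geometrically. On each interval $v\le J$, so (25) and (26) bound the sum over $j$ and $v$ by $C(1+J/\gamma^2)$. These terms contribute at most $C\sum_\gamma(\gamma2^{-\gamma}+\gamma^{-2})<\infty$ to (24).

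*Terms with $d\le\gamma^2$.* Here $\gamma\ge\sqrt{v/2}$, so $j\ge\psi(v):=\lfloor2^{\sqrt{v/8}}\rfloor$. Put $b^*(v)=\sup_{j\ge\psi(v)}b_j(v)$, which is bounded by Markov's inequality. By (26), these terms contribute at most
$$C\sum_vb^*(v)\sum_{\sqrt{v/2}\le\gamma\le v}2^{-\gamma}\Big(1+\frac{|I_\gamma|}{v-\gamma+1}\Big)\le C\sum_vb^*(v)\Big(2^{-\sqrt{v/2}}+\Lambda(2^v)\Big).\tag{27}$$
For the last inequality, note that each $j\in I_\gamma$ supplies the indices $2^j<n\le2^{j+1}$. Their terms in $\Lambda(2^v)$ add up to at least $2^{-\gamma-1}/(v-\gamma+1)$.

Applying (25) with $J=\psi(V)$ gives $\sum_{V\le v\le\psi(V)}b^*(v)\le C$. Since $\psi(\psi(V))\ge2^V$ for large $V$, two such ranges cover $[T_{k-1},T_k)$. Thus the sum of $b^*(v)$ over all $v$ with $T_k\le2^v<T_{k+1}$ is bounded uniformly in $k$. So (27) is at most $C(1+\mathcal T(c))$, which proves (23). ∎

*Proof of (b):* We may replace $c_n$ by $\max(c_n,\log n)$, because $\mathcal T$ remains infinite. If infinitely many terms change, this follows from (21). Otherwise $\Lambda(t)$ changes by $O(1/\log t)$, which is summable over the tower blocks.

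Choose a near-maximizer of $\Lambda$ in each block $[T_k,T_{k+1})$. Pass to a residue class of $k$ modulo three on which the sum diverges, drop initial terms, and renumber. We obtain $t_k$ with $t_1$ large, $t_{k+1}\ge e^{3t_k}$ and $\sum_k\Lambda(t_k)=\infty$. Choose $\delta_k'\to0$ such that
$$t_k^{-1/3}\le\delta_k'\le1/4,\qquad\sum_k\delta_k'^3\Lambda(t_k)=\infty.$$
The second channel has the ladder with parameters $\delta_k'$ and $\pi_k'=\delta_k'^3/t_k$. It satisfies (6), since $t_k\le\delta_k'/\pi_k'\le t_k^{5/3}$.

The first ladder is built in stages. Stage $k$ starts at $N=\lceil t_k^2\rceil$ and repeats the following steps while $c_N\le t_k$.

1. Put $K=t_k/c_N\ge1$.
2. Add a level $l$ with $\pi_l=K/N$ and $\delta_l=\delta_k'$, and record the triple $(N,l,k)$.
3. Replace $N$ by $\lceil16KN\rceil$.

Every $N$ recorded in stage $k$ is at most $e^{t_k}$. Within a stage $K$ does not increase, and the first level of a later stage $k'$ has probability at most $1/t_{k'}$. In both cases
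$$\pi_{l+1}\le1/(16N)\le\pi_l/16.$$
This gives (6) within a stage. Between stages, $\delta_l/\pi_l$ rises from at most $e^{t_k}$ to at least $t_{k'}^{2/3}\ge e^{2t_k}$, so (6) holds there too.

Conditions 1 and 2 of Proposition 3 follow from $N\pi_l=K$, $N\pi_k'\ge t_k\delta_k'^3\ge1$, and
$$\theta_m=\delta_k'^3/c_N\le\tfrac1{64},\qquad N\sum_{i>l}\pi_i\le\tfrac1{15},\qquad N\sum_{i>k}\pi_i'\le2e^{-2t_k}.$$
Also $\delta_l\delta_k'/(\theta_mc_N)=1/\delta_k'\to\infty$.

Finally, the indices $N\le n<\lceil16KN\rceil$ contribute at most
$$\frac{1+\ln(17K)}{c_N\log(eK)}\le\frac4{c_N}$$
to $\Lambda(t_k)$. By (22), the sum of $\theta_m$ over stage $k$ is at least $\delta_k'^3\Lambda(t_k)/4-O(\log\log t_k/\log t_k)$. Therefore $\sum_m\theta_m=\infty$, and Proposition 3 applies. ∎

## APPENDIX F
## PROOF OF COROLLARY 1: EVALUATION OF THE SECOND TEST

*Proof:* Let $\Lambda_0$ correspond to $c_n^0=\log n\,\log\log\log n$. On the group of indices $e^m\le\log n<e^{m+1}$, we have $\sum1/(nc_n^0)\asymp1/\log m$ and $\log c_n^0=m+\log\log m+O(1)$. For large $t$, let $m_t$ be the last group on which $c_n^0\le t$ throughout. Then
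$$\Lambda_0(t)\asymp\sum_{m\le m_t}\frac1{(1+m_t-m)\log m}\asymp1.$$
So $\Lambda_0$ is bounded above and below by positive constants on $[1,\infty)$, and it vanishes below $1$. For a constant $H\ge1$, the penalty $Hc^0$ has the function $\Lambda_0(t/H)/H$.

Let $T_k\le t<T_{k+1}$. For $n>t$ we have $c_n\ge h(k)c_n^0$. By (22),
$$\Lambda(t)\le C/h(k)+O(\log\log t/\log t).$$
This proves sufficiency.

Conversely, if $h(k+1)c_n^0\le T_k$, then $n\le e^{T_k}<T_{k+2}$, so $c_n\le h(k+1)c_n^0$. Hence $\Lambda(T_k)\ge1/(Ch(k+1))$ whenever $h(k+1)\le T_k$. The remaining values of $1/h(k+1)$ sum to at most $\sum_k1/T_k<\infty$. This proves necessity. ∎

## APPENDIX G
## PROOF OF PROPOSITION 6: CONSISTENCY OF THE CRITERION

*Proof:* We first show that if $Y$ is Gaussian and $X$ is any independent real variable, then
$$n\hat\rho_n^2(X,Y)=O(\log\log n)\quad\text{a.s.}\tag{28}$$
Assume that $Y$ is standard and $X$ is nondegenerate. The increments of $S_n(X,Y)$ are $\frac{n-1}n(X_n-\bar X_{n-1})(Y_n-\bar Y_{n-1})$. Given the $X_i$, they are independent centered Gaussians with variances $Q_n-Q_{n-1}$. Thus $S_n(X,Y)$ is distributed as a Brownian motion sampled at the times $Q_n$.

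Start an epoch when $Q_n$ first becomes positive, and a new one whenever $Q_n$ has at least doubled since the previous start. The reflection principle and the Borel–Cantelli lemma give $S_n^2/Q_n=O(\log k)$ a.s. in epoch $k$.

Each completed epoch adds at least $1/2$ to $\sum_{i\le n}(Q_i-Q_{i-1})/Q_i$. By exchangeability, the $i$th term has mean at most $1/(i-1)$. The terms divided by $\log^2i$ are therefore summable a.s., so $k=O(\log^2n)$. Since $Q_n'/n\to1$, (28) follows.

*Underestimation.* Project $x$ and $y$ orthogonally to the ranges of $B_x$ and $B_y$. The projections are jointly Gaussian. By the full-rank assumption, their cross-covariance has rank $r$. Projection cannot increase any sample canonical correlation, so $\liminf\hat k_r>0$ a.s. when $r\ge1$. For $m<r$, it follows that $IC(m)-IC(r)\ge n\hat k_r^2-pq\,c_n>0$ eventually.

*Overestimation.* Let $\Pi$ project orthogonally to the range of $A_x$. Then $\Pi x$ is independent of $y$, and the Courant–Fischer principle gives $\hat k_{r+1}\le\hat\rho_n(\Pi x,y)$. If $\mathcal T(c)<\infty$, Proposition 5 yields
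$$n\hat k_{r+1}^2=o(c_n)\quad\text{a.s.}\tag{29}$$

Suppose instead that $\mathcal S(c)<\infty$ and the interferers are i.i.d.; omit them if they are constant. We have
$$\hat\rho_n(\Pi x,y)\le\hat\rho_n\big((z_x,w_x),(s,z_y,w_y)\big).$$
All coordinates on the right are independent. Any two either have the same law or include a Gaussian. By Proposition 4, (28) and (15), every pairwise sample correlation is $o(\sqrt{c_n/n})$. The two within-vector correlation matrices therefore tend to the identity, and (29) follows again.

In either case, for $m>r$ we get $IC(m)-IC(r)\ge(m-r)(c_n-n\hat k_{r+1}^2)>0$ eventually.

*Necessity.* In each array, let $A$ consist of the first $r$ coordinate vectors, let $B$ be the next one, and take unit noise variance. Use the interferers of Proposition 4(b) or 5(b). The $(r+1)$st coordinates then form the pair (7).

Let $\Gamma_n$ be the sample cross-correlation matrix of the first $r+1$ coordinates of the two arrays. Correlation matrices have determinant at most one. So the product of the canonical correlations of these subvectors is at least $|\det\Gamma_n|$, and hence $\hat k_{r+1}\ge|\det\Gamma_n|$.

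The leading $r\times r$ block of $\Gamma_n$ tends to $I_r/2$. By (28), the off-diagonal entries in its last row and column are $O(\sqrt{\log\log n/n})$. Consequently
$$\hat k_{r+1}\ge(2^{-r}+o(1))\,\hat\rho_n(X,Y)-O(\log\log n/n).$$
Now (8) gives $\limsup n\hat k_{r+1}^2/c_n=\infty$, so $IC(r+1)<IC(r)$ infinitely often. Since underestimation eventually stops, $\hat r_n>r$ infinitely often a.s.

For the likelihood version, the same comparisons apply because $-\ln(1-k^2)\ge k^2$ always, and $-\ln(1-k^2)\le2k^2$ for $k^2\le1/2$. ∎
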